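# MULTILEVEL STOCHASTIC APPROXIMATION FOR GLOBAL OPTIMIZATION OF CONVEX TWO-STAGE DISPATCH WITH NON-CONVEX SPOT-MARKET REVENUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A producer trades power over $K$ interconnects. Its revenue is an arbitrary bounded function of the trades, and its cost is the optimal value of a convex two-stage stochastic dispatch program. We ask how many second-stage solves are needed to come within $\varepsilon$ of the globally optimal profit. Assume bounded decision sets, relatively complete recourse and bounded Benders cuts, and let $d$ be the number of dispatch and trade variables. For fixed $K$, a multilevel stochastic approximation method needs $\tilde O(d(\varepsilon^{-2}+\varepsilon^{-1-K/2}))$ solves. With one or two interconnects this is, up to logarithms, the worst-case cost of solving the dispatch program once. For every fixed $K$ the bound is optimal up to logarithms among methods that see scenarios only through values and subgradients, provided $d$ lies between order $\log^2(1/\varepsilon)$ and $\exp(\varepsilon^{-1/2})$.

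## 1 INTRODUCTION

A hydroelectric authority schedules its storage dams before it knows local demand or the output of its run-of-river plants. It also trades with a few neighboring regions, at prices that make its revenue non-convex in the quantities traded. The cost of a trading plan is the optimal value of a two-stage stochastic linear program. The dispatch may involve many variables, but the non-convexity is confined to the $K$ traded quantities.

Wollega, Ghosh, and Squillante (2016) regard the joint problem as intractable and split it into two levels. An outer stochastic approximation (SA) recursion searches for a stationary trading plan. Each of its gradients comes from the duals of a new sample-average approximation (SAA), solved by Benders decomposition with a geometrically growing sample. Their experiments have $K=2$. Their analysis leaves two questions open: how much work does the joint problem require, and how much more does it cost to find the best plan instead of a stationary one?

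We measure work by the number of second-stage solves, and write $\tilde O$ for bounds that omit logarithmic factors. One convex stochastic program in $d$ variables can require order $d\varepsilon^{-2}$ solves to reach accuracy $\varepsilon$ (Agarwal et al. 2012). Non-convexity in $K$ variables can be handled with order $\varepsilon^{-K/2}$ convex subproblems, as in Vavasis (1992) and in the polyhedral approximations of Dudley (1974) and Bronshteyn and Ivanov (1975). The product of the two counts, $d\varepsilon^{-2-K/2}$, is the best general guarantee that we know of. A single SAA with $\tilde O(d\varepsilon^{-2})$ scenarios is uniformly accurate (Shapiro 2003), but each of its subproblems still has to process those scenarios.

Multilevel Monte Carlo avoids such products when it approximates an expectation that depends smoothly on a parameter (Heinrich and Sindambiwe 1999). Its application to optimal values by Blanchet, Glynn, and Pei (2019) assumes smooth costs and a unique, non-degenerate solution. Here the optimal dispatch may be non-unique, and it may change greatly between nearby trading plans. Reuse of dual information across scenarios and replications is well established (Higle and Sen 1991, Kothari and Luedtke 2024), though we know of no resulting improvement of the bound above. Recent lower bounds for stochastic bi-level problems, such as that of Gu, Wu, and Yang (2026), concern stationary points of smooth problems with a strongly convex inner level.

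Our method rests on the fact that a Benders cut lies below the cost of its scenario. The difference is nonnegative and bounded, so its variance is at most a constant times its mean. An average of cuts that is nearly tight for one subproblem is nearly tight at the solutions of nearby subproblems, however far the dispatch has moved. It is therefore a good control variate there, and sample sizes can *decrease* geometrically as the trading plan is refined.

Several ingredients are borrowed. Control variates for stochastic linear programs are studied by Higle (1998), and our gradient correction has the form used by Johnson and Zhang (2013). Carmon, Livni, and Yehudayoff (2024) use the nonnegativity of linearization errors to analyze SAA. Our inner recursion is the online Newton step of Hazan, Agarwal, and Kale (2007). We draw fast rates from its second-order regret bound in the manner of van Erven and Koolen (2016).

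Under the assumptions of Section 2, we prove the following.

- For fixed $K$, the whole cost function and a near-optimal dispatch for every trading plan can be computed with $\tilde O(d(\varepsilon^{-2}+\varepsilon^{-1-K/2}))$ solves. This gives a global $\varepsilon$-optimum for every bounded revenue function (Theorem 1).
- No method based on values and subgradients does better, up to logarithms. For $K\ge3$ this lower bound requires $C_K\log^2(1/\varepsilon)\le d\le\exp(\varepsilon^{-1/2})$ (Theorem 3).
- Common random numbers are essential. If $d\ge C_K\log(1/\varepsilon)$, a method that solves each scenario only once needs $\varepsilon^{-2-K/2}$ solves, up to logarithms (Theorem 3).
- For smooth revenue and any $K$, an $\varepsilon$-stationary plan can be found with $\tilde O(d\varepsilon^{-5})$ solves. For $K\le2$ the count is $\tilde O(d\varepsilon^{-4})$, and the exponent 4 is optimal (Theorems 2 and 3).

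Section 2 states the problem and Section 3 the algorithm. Section 4 proves the upper bounds, and Section 5 the lower bounds.

## 2 PROBLEM FORMULATION

A plan $z=(x,e)$ consists of a dispatch $x\in\mathcal X\subset\mathbb R^{d-K}$ and an export vector $e\in\mathcal E\subset\mathbb R^K$. Both sets are convex and compact. We take $\mathcal Z=\mathcal X\times\mathcal E$ to have nonempty interior, passing to affine hulls if necessary. Let $H(z,\omega)$ be the first-stage cost plus the optimal second-stage cost in scenario $\omega$. Given a bounded revenue function $r$, the problem is

$$\max_{e\in\mathcal E}\quad p(e)=r(e)-c(e),\tag{OUTER}$$

$$c(e)=\min_{x\in\mathcal X}F(x,e),\qquad F(z)=\mathbb E\,H(z,\omega).\tag{INNER}$$

A plan $(x,e)$ is *$\varepsilon$-optimal* if $r(e)-F(x,e)\ge\sup p-\varepsilon$.

A *solve* at the point $u\in\mathcal Z$ in scenario $\omega$ returns $H(u,\omega)$ and a subgradient $g(u,\omega)=(g_x,g_e)$. Both are fixed measurable functions of $(u,\omega)$. Equivalently, a solve returns the *cut*

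$$\ell_{u,\omega}(z)=H(u,\omega)+g(u,\omega)^\top(z-u).$$

A method may draw independent scenarios and solve each at any number of points. It learns about scenarios only through solves.

### 2.1 Formulation Details

Throughout, $|\cdot|$ is the Euclidean norm and $C$ denotes absolute constants. Constants with subscript $K$ depend only on $K$.

**Assumption A.** *Each $H(\cdot,\omega)$ is finite and convex on $\mathcal Z$. For all $u,z\in\mathcal Z$, $e\in\mathcal E$ and $\omega$,*

$$|\ell_{u,\omega}(z)|\le1,\qquad|g_e(u,\omega)|\le1,\qquad|e|\le1 .$$

Once these three quantities are bounded, the value 1 is a choice of units for power and money. Consider a second-stage linear program with fixed matrices and costs and a bounded random right-hand side. If it has a finite optimum throughout $\mathcal Z$, then basic dual solutions give bounded cuts. The model of Wollega, Ghosh, and Squillante (2016) is of this kind once decisions are bounded and shortfall and surplus are allowed at a finite price. We do not treat infeasible second stages. We assume no differentiability, uniqueness of solutions or density for $\omega$.

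Our results on stationary points use one further assumption.

**Assumption B.** *On $\mathcal E$, the revenue is differentiable, $|\nabla r|\le1$, and $\nabla r$ is $\frac12$-Lipschitz.*

In that case define the proximal gradient step

$$P(e)=\arg\min_{e'\in\mathcal E}\ c(e')+\tfrac12|e'-e-\nabla r(e)|^2 .$$

Its fixed points are the first-order optimal points of (OUTER). We call $e$ *$\varepsilon$-stationary* if $|P(e)-e|\le\varepsilon$.

## 3 MULTILEVEL STOCHASTIC APPROXIMATION

To each *center* $y\in\mathbb R^K$ with $|y|\le2$ we attach a convex subproblem and its optimality gap:

$$F_y(z)=F(z)+\tfrac12|e-y|^2,\qquad G_y(z)=F_y(z)-\min_{\mathcal Z}F_y .$$

The centers form a tree with levels $j=0,\dots,J$. Put $h_j=2^{1-j}$ and $\eta_j=h_j^2$. Let $Y_0=\{0\}$. For $j\ge1$, let $Y_j$ be an $h_j$-net in the ball of radius 2, with at most $(3\cdot2^j)^K$ points. The parent of $y\in Y_j$ is a nearest point of $Y_{j-1}$. Each node then lies within $2h_i$ of its level-$i$ ancestor.

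For a finitely supported distribution $\lambda$ on $\mathcal Z$, define the mean cut $\ell_\lambda=\mathbb E\,\ell_{u,\omega}$, where $u\sim\lambda$ is independent of $\omega$. A node passes to its children a distribution $\lambda$ and an affine estimate $\hat\ell$ of $\ell_\lambda$. A child uses this pair as a control variate, first to solve its own subproblem and then to estimate its own mean cut.

Let $V$ be the number of nodes, or an upper bound on it, and let $\delta$ be the allowed failure probability. With a sufficiently large absolute constant $C_0$, set

$$\tau=\frac{\eta_J}{768(J+1)},\qquad\Lambda=d\log\frac{3d}{\tau}+\log\frac{3V}{\delta},\qquad n_j=\left\lceil C_0(J+1)^2\Lambda\,\frac{\eta_j}{\eta_J^2}\right\rceil.\tag{1}$$

Write $\|z\|_A^2=z^\top Az$. By John's theorem we can fix a point $z^\circ$ and a positive definite matrix $A_0$ such that

$$\{z:\|z-z^\circ\|_{A_0}\le1/d\}\subset\mathcal Z\subset\{z:\|z-z^\circ\|_{A_0}\le1\}.\tag{2}$$

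---

**Algorithm 1** Multilevel Stochastic Approximation

**Given:** the tree, the sample sizes (1), and $\beta=2^{-16}$.

**Initialization.** At the root, let $\lambda$ be the point mass at $z^\circ$. Let $\hat\ell$ be the average of $\ell_{z^\circ,\omega}$ over $n_0$ scenarios.

**Estimation.** For $j=1,\dots,J$ and each $y\in Y_j$ with parent $y'$, set

$$(\bar z_y,\lambda_y,\hat\ell_y)=\text{REFINE}(y,\lambda_{y'},\hat\ell_{y'},n_j).$$

All nodes of one level share the same $2n_j$ scenarios. Different levels use independent scenarios.

**Return** $\bar z_y=(\bar x_y,\bar e_y)$ and $v_y=\hat\ell_y(\bar z_y)$ for $y\in Y_J$.

**function** REFINE$(y,\lambda,\hat\ell,n)$

1. Set $z_1=z^\circ$. For $t=1,\dots,n$, draw $u_t\sim\lambda$ and a new scenario $\omega_t$. With $z_t=(x_t,e_t)$, set
$$\hat g_t=g(z_t,\omega_t)-g(u_t,\omega_t)+\nabla\hat\ell+(0,e_t-y),\qquad A_t=A_{t-1}+\hat g_t\hat g_t^\top,$$
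$$z_{t+1}=\arg\min_{z\in\mathcal Z}\ \|z-z_t+\beta^{-1}A_t^{-1}\hat g_t\|_{A_t}.$$
2. Let $\lambda'$ be the empirical distribution of $z_1,\dots,z_n$, and let $\bar z$ be its mean.
3. Draw $n$ independent triples $(u,u',\omega)$, with $u\sim\lambda$, $u'\sim\lambda'$ and a new scenario $\omega$. Let $\bar W$ be the average of the affine functions $\ell_{u',\omega}-\ell_{u,\omega}$.
4. **Return** $(\bar z,\lambda',\hat\ell+\bar W)$.

---

A call to REFINE makes $4n$ solves. Each SA step also needs one convex quadratic projection onto $\mathcal Z$, which involves no second-stage variables.

From the output we form the estimated cost function

$$\hat c(e)=\min_\theta\ \Big\{\sum_{y\in Y_J}\theta_yv_y+\Big|e-\sum_{y\in Y_J}\theta_y\bar e_y\Big|\Big\},\tag{3}$$

where $\theta$ ranges over probability vectors. A minimizing $\theta$ gives the dispatch $\hat x(e)=\sum_y\theta_y\bar x_y$. Maximizing $r-\hat c$ is a deterministic problem in $K$ variables and needs no further solves.

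## 4 CONVERGENCE ANALYSIS

We first analyze one call to REFINE, and then follow the errors down the tree.

### 4.1 Cuts as Control Variates

Define the residuals

$$R_{u,\omega}(z)=H(z,\omega)-\ell_{u,\omega}(z)\in[0,2],\qquad R_\lambda(z)=F(z)-\ell_\lambda(z).$$

We write $R_u$ for $R_\lambda$ when $\lambda$ is the point mass at $u$. Assumption A gives $|F|\le1$, and hence $0\le G_y\le 6.5$.

Consider the norm whose unit ball is $\mathcal Z-\mathcal Z$. In this norm every cut is 2-Lipschitz, and therefore so are $H(\cdot,\omega)$ and $F$. Residuals are 4-Lipschitz and $G_y$ is 8-Lipschitz. Fix a $\tau$-net $\mathcal N\subset\mathcal Z$ for this norm with at most $(3/\tau)^d$ points. By (1),

$$|\mathcal N|\,e^{-\Lambda}\le\delta/(3V).\tag{4}$$

The first lemma compares nearby subproblems without any control on their optimal dispatches.

**Lemma 4.1.** *For all centers $y,y'$ and all $z\in\mathcal Z$, $\ G_{y'}(z)\le2G_y(z)+|y-y'|^2$.*

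*Proof.* Let $(x^*,e^*)$ minimize $F_y$, and let $z'=(x',e')$ minimize $F_{y'}$. Convexity of $F$ gives $G_y(z)\ge\frac12|e-e^*|^2$ for every $z=(x,e)$. With $w=y-y'$, the difference $F_{y'}-F_y$ equals $w^\top e$ plus a constant. Thus

$$G_{y'}(z)=G_y(z)-G_y(z')+w^\top(e-e^*)-w^\top(e'-e^*).$$

The last two terms are at most $\frac12|w|^2+G_y(z)$ and $\frac12|w|^2+G_y(z')$, respectively. ∎

The next lemma shows that the SA steps produce both a good plan and a good control variate. The constants in its conclusion are smaller than those in its hypothesis, so it can be applied level after level.

**Lemma 4.2.** *Consider a call to REFINE at level $j\ge1$, and write $G=G_y$ and $\eta=\eta_j$. Suppose that for all $z\in\mathcal Z$,*

$$R_\lambda(z)\le36\,(G(z)+\eta),\qquad|\hat\ell(z)-\ell_\lambda(z)|\le\tfrac1{16}(G(z)+\eta).\tag{5}$$

*Then, with probability at least $1-\delta/(3V)$,*

$$G(\bar z)\le\eta\qquad\text{and}\qquad R_{\lambda'}(z)\le2G(z)+\eta\quad\text{for all }z\in\mathcal Z.\tag{6}$$

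*Proof.* Fix $z=(x,e)\in\mathcal N$. Put $\Delta_t=\hat g_t^\top(z_t-z)$ and $b=\hat\ell-\ell_\lambda$. The definition of a residual gives

$$\big(g(z_t,\omega_t)-g(u_t,\omega_t)\big)^\top(z_t-z)=R_{z_t,\omega_t}(z)+R_{u_t,\omega_t}(z_t)-R_{u_t,\omega_t}(z).$$

Since $\hat\ell=F-R_\lambda+b$, it follows that

$$\begin{aligned}\Delta_t={}&[G(z_t)-G(z)]+[b(z_t)-b(z)]+\big[R_{z_t,\omega_t}(z)+\tfrac12|e-e_t|^2\big]\\&+[R_{u_t,\omega_t}(z_t)-R_\lambda(z_t)]-[R_{u_t,\omega_t}(z)-R_\lambda(z)].\end{aligned}\tag{7}$$

As $\eta\le1$, the five brackets are bounded in absolute value by $6.5$, $1$, $4$, $2$ and $2$. Hence $|\Delta_t|\le16$. This bound holds for every $z\in\mathcal Z$.

*Drift and variance.* Let $\mathbb E_t$ denote expectation given the history before step $t$. Set

$$D_t=R_{z_t}(z)+\tfrac12|e-e_t|^2,\qquad S_t=G(z_t)+G(z)+2\eta+D_t .$$

The last two brackets in (7) have mean zero. Because residuals are nonnegative, their mean absolute values are at most $2R_\lambda(z_t)$ and $2R_\lambda(z)$. So (5) yields

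$$\mathbb E_t\Delta_t\ge G(z_t)-G(z)+D_t-\tfrac1{16}S_t,\qquad\mathbb E_t\Delta_t^2\le16\,\mathbb E_t|\Delta_t|\le16\cdot74\,S_t .$$

Since $3\beta\cdot16\cdot74\le\frac1{16}$,

$$\mathbb E_t\Delta_t-3\beta\,\mathbb E_t\Delta_t^2\ge\tfrac78\big(G(z_t)+D_t\big)-\tfrac98G(z)-\tfrac14\eta.\tag{8}$$

*A pathwise bound.* This step is the argument of Hazan, Agarwal, and Kale (2007). Projection is nonexpansive, so

$$\|z_{t+1}-z\|_{A_t}^2\le\|z_t-z\|_{A_{t-1}}^2+\Delta_t^2-2\beta^{-1}\Delta_t+\beta^{-2}\hat g_t^\top A_t^{-1}\hat g_t .$$

Also $\hat g_t^\top A_t^{-1}\hat g_t=1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$. The function $z\mapsto\hat g_t^\top z$ varies by at most 32 on $\mathcal Z$, so (2) gives $\|\hat g_t\|_{A_0^{-1}}\le16d$. The inequality of arithmetic and geometric means then gives $\det A_n/\det A_0\le(1+256dn)^d$. Summing over $t$, we obtain

$$\sum_{t=1}^n\big(\beta\Delta_t-\tfrac12\beta^2\Delta_t^2\big)\le1+\tfrac d2\log(1+256dn).\tag{9}$$

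*Concentration.* For $|s|\le\frac12$ we have $\exp(-s+s^2/2)\le1-s+3s^2$. Therefore

$$\exp\sum_{t=1}^n\big(-\beta\Delta_t+\tfrac12\beta^2\Delta_t^2+\beta\,\mathbb E_t\Delta_t-3\beta^2\,\mathbb E_t\Delta_t^2\big)$$

has expectation at most 1. Apply Markov's inequality, (4) and (9). With probability at least $1-\delta/(3V)$, every $z\in\mathcal N$ satisfies

$$\frac1n\sum_{t=1}^n\big(\mathbb E_t\Delta_t-3\beta\,\mathbb E_t\Delta_t^2\big)\le\frac{\Lambda+1+\frac d2\log(1+256dn)}{\beta n}.\tag{10}$$

The right side decreases in $n$, and $n_j\ge C_0\Lambda/\eta$. At $n=C_0\Lambda/\eta$ its numerator is at most $\Lambda(4+\log(257C_0))$, because $d\le\Lambda$, $d\log(\Lambda/d)\le\Lambda$ and $d\log(d^2/\eta)\le2\Lambda$. For large $C_0$ the right side of (10) is thus at most $\eta/8$.

Combining (8) and (10), and using $D_t\ge R_{z_t}(z)$, we get

$$\frac1n\sum_{t=1}^nG(z_t)+R_{\lambda'}(z)\le\tfrac97G(z)+\tfrac37\eta\qquad(z\in\mathcal N).$$

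Passing from $\mathcal N$ to $\mathcal Z$ adds at most $15\tau\le\eta/2$. This proves the second claim in (6). For the first, take $z$ with $G(z)=0$ and use the convexity of $G$. ∎

The same variance bound controls the update of the mean cut. Put $s_j=\eta_J/(2880(J+1)\eta_j)$.

**Lemma 4.3.** *In a call at level $j$, condition on $\lambda$ and $\lambda'$. With probability at least $1-2\delta/(3V)$, every $z\in\mathcal Z$ satisfies*

$$\big|\bar W(z)-\ell_{\lambda'}(z)+\ell_\lambda(z)\big|\le2s_j\big(R_\lambda(z)+R_{\lambda'}(z)\big)+\frac{\eta_J}{32(J+1)}.\tag{11}$$

*Proof.* One term of the average is $W=R_{u,\omega}(z)-R_{u',\omega}(z)$. Hence $|W|\le2$ and $\mathbb EW^2\le2(R_\lambda(z)+R_{\lambda'}(z))$. Since $s_j\le\frac14$, we have $\mathbb E\exp(\pm s_j(W-\mathbb EW))\le\exp(s_j^2\,\mathbb EW^2)$. It follows that

$$|\bar W(z)-\mathbb EW|\le s_j\,\mathbb EW^2+\Lambda/(s_jn_j)$$

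except with probability $2e^{-\Lambda}$. Take a union bound over $\mathcal N$, and pass to $\mathcal Z$ at a cost of $12\tau$. For large $C_0$, both $\Lambda/(s_jn_j)$ and $12\tau$ are at most $\eta_J/(64(J+1))$. ∎

Lemma 4.3 also covers the root if we give the root a fictitious parent whose cuts all equal the constant $-1$. That parent's mean cut is known exactly, and its residuals $H+1$ lie in $[0,2]$.

We state the next lemma for general trees, since Section 4.3 grows its tree adaptively.

**Lemma 4.4.** *Consider a tree with at most $V$ nodes and levels $0,\dots,J$, where $J\ge1$. Suppose that all centers have norm at most 2 and that each node lies within $2h_i$ of its level-$i$ ancestor, for every $i$. Process the nodes as in Algorithm 1. Suppose either that the tree is fixed and different levels use independent draws, or that it is grown adaptively and each new node uses fresh draws. Then, with probability at least $1-\delta$, every node $y$ of level $J$ satisfies*

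$$G_y(\bar z_y)\le\eta_J,\qquad|v_y-F(\bar z_y)|\le4\eta_J.\tag{12}$$

*Proof.* Call a node *good* if it satisfies (11) and, unless it is the root, (6). The root always satisfies the residual bound in (6), since residuals are at most $2\le\eta_0$.

Fix a node $y$. Let $R_i$ be the mean residual of its level-$i$ ancestor, and let $R_{-1}=F+1$. If that ancestor is good, (6) and Lemma 4.1 give

$$R_i\le2(2G_y+4\eta_i)+\eta_i=4G_y+9\eta_i.\tag{13}$$

If the ancestors up to level $i$ are good, then $R_{i-1}+R_i\le45(G_y+\eta_i)$. By (11), the error added to the estimated mean cut at level $i$ is at most

$$90s_i(G_y+\eta_i)+\frac{\eta_J}{32(J+1)}\le\frac{G_y+\eta_J}{16(J+1)}.$$

There are at most $J+1$ levels. So along any good initial part of the path to $y$, the accumulated error is at most

$$(G_y+\eta_J)/16.\tag{14}$$

Suppose now that $y$ has level $j\ge1$ and all its proper ancestors are good. Then (13) with $i=j-1$ and (14) give the hypothesis (5). By Lemmas 4.2 and 4.3, $y$ is good with conditional probability at least $1-\delta/V$. The same probability bound holds for the root. A union bound shows that all nodes are good with probability at least $1-\delta$.

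On this event a node of level $J$ has $G_y(\bar z_y)\le\eta_J$ and $0\le R_{\lambda_y}(\bar z_y)\le3\eta_J$, by (6). By (14), $v_y$ is within $\eta_J/8$ of $\ell_{\lambda_y}(\bar z_y)=F(\bar z_y)-R_{\lambda_y}(\bar z_y)$. ∎

### 4.2 Global Optimality of Algorithm 1

We can now prove the main result. Let $\Lambda_0=d\log(d/\varepsilon)+\log(1/\delta)$.

**Theorem 1** *Let Assumption A hold and let $\varepsilon,\delta\in(0,\frac12)$. Take the smallest $J$ with $\eta_J\le\varepsilon/20$. Then Algorithm 1 draws at most $C\Lambda_0\log^2(1/\varepsilon)\,\varepsilon^{-2}$ scenarios and makes at most*

$$C^K\Lambda_0\log^3(1/\varepsilon)\,\big(\varepsilon^{-2}+\varepsilon^{-1-K/2}\big)$$

*solves. With probability at least $1-\delta$, both of the following hold.*

- *For every $e\in\mathcal E$, $\ |\hat c(e)-c(e)|\le\varepsilon/2$ and $F(\hat x(e),e)\le c(e)+\varepsilon/2$.*
- *For every bounded revenue function $r$ and every $\hat e$ that maximizes $r-\hat c$ over $\mathcal E$ to within $\varepsilon/2$, the plan $(\hat x(\hat e),\hat e)$ is $\varepsilon$-optimal.*

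*Proof.* Work on the event of Lemma 4.4, and write $\eta=\eta_J$. The function $F$ is convex, and it is 1-Lipschitz in $e$. So (3) and (12) give

$$c(e)\le F(\hat x(e),e)\le\hat c(e)+4\eta.\tag{15}$$

For the other direction, the minimax theorem gives

$$\hat c(e)=\max_{|\pi|\le1}\ \min_{y\in Y_J}\ \{v_y+\pi^\top(e-\bar e_y)\}.$$

Fix $\pi$ with $|\pi|\le1$, and let $e_\pi$ minimize $c(e')-\pi^\top e'$ over $e'\in\mathcal E$. Since $|e_\pi+\pi|\le2$, there is a leaf $y=e_\pi+\pi+w$ with $|w|^2\le\eta$. By (12),

$$F(\bar z_y)+\tfrac12|\bar e_y-y|^2\le c(e_\pi)+\tfrac12|e_\pi-y|^2+\eta .$$

Put $a=\bar e_y-e_\pi$ and expand the squares to get

$$F(\bar z_y)-\pi^\top a\le c(e_\pi)+\eta+w^\top a-\tfrac12|a|^2\le c(e_\pi)+\tfrac32\eta .$$

By (12) and the choice of $e_\pi$,

$$v_y+\pi^\top(e-\bar e_y)\le c(e_\pi)+\pi^\top(e-e_\pi)+6\eta\le c(e)+6\eta .$$

Hence $\hat c\le c+6\eta$. Together with (15) and $10\eta\le\varepsilon/2$, this proves the first claim. The second follows because, for every $e\in\mathcal E$,

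$$r(\hat e)-F(\hat x(\hat e),\hat e)\ge r(\hat e)-\hat c(\hat e)-4\eta\ge r(e)-c(e)-10\eta-\varepsilon/2 .$$

It remains to count. We have $\eta_J>\varepsilon/80$, $J\le C\log(1/\varepsilon)$ and $V\le(J+1)(3\cdot2^J)^K$. Since $K\le d$, this gives $\Lambda\le C\Lambda_0$. The number of scenarios is at most $2\sum_jn_j$, which is of the stated order. The number of solves is at most

$$4\sum_{j=0}^J|Y_j|\,n_j\le C\,3^K(J+1)^2\Lambda_0\,\varepsilon^{-2}\sum_{j=0}^J2^{(K-2)j}.$$

The last sum is at most $(J+1)\max\{1,2^{(K-2)J}\}$, and $2^J\le18\,\varepsilon^{-1/2}$. ∎

The last display explains the threshold at two interconnects. Each level has about $2^K$ times as many nodes as the one above it, and each node needs a quarter of the samples.

### 4.3 Stationary Plans with Many Interconnects

When $K$ is large one may settle for a stationary plan, as the bi-level method does. A proximal gradient method takes $O(\varepsilon^{-2})$ outer steps, each requiring inner accuracy of order $\varepsilon^2$. Solving every inner problem afresh gives the exponent 6. We instead keep one branch of the tree and rebuild a level when the center has moved far enough. Reuse of estimates along a path is familiar from smooth optimization (Fang et al. 2018).

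**Theorem 2** *Let Assumptions A and B hold and let $\varepsilon,\delta\in(0,\frac12)$. For every $K$, an $\varepsilon$-stationary export vector can be found with probability at least $1-\delta$ using at most $C\Lambda_0\log^2(1/\varepsilon)\,\varepsilon^{-5}$ solves. For $K\le2$, $\ C\Lambda_0\log^3(1/\varepsilon)\,\varepsilon^{-4}$ solves suffice.*

*Proof.* Let $y=e+\nabla r(e)$, so that $|y|\le2$. Suppose $(x^+,e^+)$ has $G_y(x^+,e^+)\le\eta$. Compare it with an optimal dispatch at $e$ and use Assumption B. Together with the quadratic growth of $G_y$ in the export variable, this gives

$$p(e^+)\ge p(e)+\tfrac14|e^+-e|^2-\eta,\qquad|e^+-P(e)|\le\sqrt{2\eta}.\tag{16}$$

With $\eta=0$, (16) shows that any $e$ with $p(e)\ge\sup p-\varepsilon^2/4$ is $\varepsilon$-stationary. The claim for $K\le2$ thus follows from Theorem 1.

For general $K$, take the smallest $J$ with $\eta_J\le\varepsilon^2/32$, and set $V=1+J\lceil128\varepsilon^{-2}+1\rceil$. Start at any $e^{(0)}\in\mathcal E$, and maintain a branch with centers $a_0=0,a_1,\dots,a_J$. At iteration $t$, put $y^{(t)}=e^{(t)}+\nabla r(e^{(t)})$ and proceed as follows.

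- Let $i$ be the first level with $|y^{(t)}-a_i|>h_i$. Take $i=J$ if there is none, and $i=1$ when $t=0$.
- Rebuild levels $i,\dots,J$ at the center $y^{(t)}$, using REFINE with fresh draws.
- Let $e^{(t+1)}$ be the export part of the new leaf's plan. If $|e^{(t+1)}-e^{(t)}|\le\varepsilon/2$, stop and return $e^{(t)}$.

Abort if more than $V$ nodes, or more than the stated number of solves, would be needed. The nodes created satisfy the hypotheses of Lemma 4.4, and we work on its event.

By (16), a returned point is $\varepsilon$-stationary. Each step that does not stop raises the profit by at least $\frac18|e^{(t+1)}-e^{(t)}|^2$. The profit varies by at most 4 on $\mathcal E$. So there are at most $128\varepsilon^{-2}$ such steps, and their total length is at most $64/\varepsilon$. The centers $y^{(t)}$ therefore travel a distance of at most $96/\varepsilon$.

After the initial build, a rebuild that starts at level $i<J$ requires the center to have moved more than $h_i$ since level $i$ was last built. This happens at most $96/(\varepsilon h_i)$ times. A rebuild from level $i$ costs $O(J^2\Lambda h_i^2\varepsilon^{-4})$ solves. The total is

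$$O\Big(J^2\Lambda\,\varepsilon^{-4}\Big(1+\varepsilon^{-1}\sum_ih_i+\varepsilon^{-2}\eta_J\Big)\Big)=O(J^2\Lambda_0\,\varepsilon^{-5}).$$

For a suitable $C$, the method therefore does not abort on this event. ∎

## 5 LOWER BOUNDS

The hard instances have many nearly tied trading plans. Each plan requires its own dispatch, and each dispatch is exposed to its own rare contingency. Throughout, $K$ is fixed and $\varepsilon$ is small in terms of $K$.

Let $q\in[\varepsilon,\frac18]$ be small, and let $\mathcal E=[-K^{-1/2},K^{-1/2}]^K$. Take a grid $e_1,\dots,e_M$ in $\mathcal E$ with spacing $\sqrt{32q}$, so that $M$ is of order $q^{-K/2}$. On $[0,1]^k$ use the distance $\rho(w,w')=\|w-w'\|_1/k$. By the Gilbert–Varshamov bound, for $k=\lceil C_K\log(1/\varepsilon)\rceil$ there are codewords $w_1,\dots,w_M\in\{0,1\}^k$ at mutual distance at least $\frac14$. Each $\rho(\cdot,w_\nu)$ is affine on the cube.

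The dispatch is $x=(w,s)\in[0,1]^k\times[0,1]^m$, where $m=d-K-k$. With $\theta$ ranging over probability vectors, define

$$\Phi(w,e)=\min_\theta\Big\{\tfrac12\sum_\nu\theta_\nu|e_\nu|^2+\Big\|e-\sum_\nu\theta_\nu e_\nu\Big\|_1+\rho\Big(w,\sum_\nu\theta_\nu w_\nu\Big)\Big\},$$

$$H(z,\omega)=\Phi(w,e)+\sum_{\nu=1}^M\big(\phi_\nu(s,\omega)-8\rho(w,w_\nu)\big)^+,\qquad r(e)=\tfrac12|e|^2.\tag{17}$$

Here $\phi_\nu(\cdot,\omega)$ is an affine map from $[0,1]^m$ to $[0,1]$ that is identically zero outside an event of probability at most $q$.

A solve uses a fixed subgradient of $\Phi$, regarded as a function on the whole space, and slope zero for each positive part that vanishes. At most one $\nu$ has $\rho(w,w_\nu)<\frac18$, so a solve depends on at most one $\phi_\nu$. Assumption A holds after $H$ and $r$ are divided by a constant $B_K\ge1$.

**Lemma 5.1.** *In (17), let $U_\nu=\min_s\mathbb E\,\phi_\nu(s,\omega)$. The optimal profit is $-\min_\nu U_\nu$. If $w_\nu$ is a codeword nearest to $w$, then every plan $(w,s,e)$ has profit at most $-U_\nu$.*

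*Proof.* Fix $\theta$, and let $\bar e$ and $\bar w$ be the corresponding averages. Then

$$\tfrac12\sum_\nu\theta_\nu|e_\nu|^2-r(\bar e)=\tfrac14\sum_{\nu,\nu'}\theta_\nu\theta_{\nu'}|e_\nu-e_{\nu'}|^2\ge8q\big(1-\max_\nu\theta_\nu\big).$$

Also $r(e)\le r(\bar e)+\|e-\bar e\|_1$, and $\rho(w,w_\nu)\le\rho(w,\bar w)+1-\theta_\nu$ for each $\nu$. Since $8q\le1$, these inequalities give

$$\Phi(w,e)-r(e)\ge8q\min_\nu\rho(w,w_\nu).$$

The $\nu$th positive part in (17) has mean at least $U_\nu-8q\rho(w,w_\nu)$. Adding the two bounds proves the second claim. The profit $-U_\nu$ is attained at $(w_\nu,s,e_\nu)$ for a minimizing $s$. ∎

A near-optimal plan must therefore identify an index with small $U_\nu$. The next lemma bounds the cost of that search.

**Lemma 5.2.** *Consider $M\ge10$ independent data streams, each with an ordinary law and an exceptional law. Suppose that for each stream the two laws of its first $L$ entries differ by at most $\frac1{10}$ in total variation. A procedure reads each stream in order, and reads at most $Q$ entries in all. Suppose that whenever exactly one stream is exceptional, the procedure names it with probability at least $\frac12$. Then $Q\ge ML/4$.*

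*Proof.* Let $\hat\nu$ be the answer and $T_\nu$ the number of entries read from stream $\nu$. Write $\mathbb P_0$ for the law when all streams are ordinary, and $\mathbb P_\nu$ when only stream $\nu$ is exceptional. The event $\{\hat\nu\ne\nu,\ T_\nu\le L\}$ depends on stream $\nu$ only through its first $L$ entries. Hence

$$\tfrac12\le\mathbb P_\nu(\hat\nu=\nu)\le\mathbb P_0(\hat\nu=\nu)+\mathbb P_0(T_\nu>L)+\tfrac1{10}.$$

Averaging over $\nu$ gives $\frac12\le\frac1M+\frac Q{ML}+\frac1{10}$. ∎

In the following theorem, part (a) is the standard bound for a single convex program (see Agarwal et al. 2012), included for completeness. Part (b) uses the moment-matching technique of Lepski, Nemirovski, and Spokoiny (1999).

**Theorem 3** *Fix $K$ and let $\varepsilon$ be sufficiently small. In (a)–(c), consider a possibly randomized method that makes at most $Q$ solves. Suppose it returns an $\varepsilon$-optimal plan with probability at least $\frac23$ on every instance with the given $d$ and $K$ that satisfies Assumption A.*

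*(a) $Q\ge(d-K)\,\varepsilon^{-2}/C$, even if $r=0$ and the cost does not depend on $e$.*

*(b) If $C_K\log^2(1/\varepsilon)\le d\le\exp(\varepsilon^{-1/2})$, then*

$$Q\ge d\,\big(\varepsilon\log^{3/2}d\big)^{-1-K/2}/C_K .$$

*This holds already for separable quadratic revenue and linear recourse with only the right-hand side random.*

*(c) If $d\ge C_K\log(1/\varepsilon)$ and the method solves each scenario at most once, then*

$$Q\ge\big(\varepsilon\log^{3/2}(1/\varepsilon)\big)^{-2-K/2}/C_K .$$

*(d) Let $d>K$. A method that returns an $\varepsilon$-stationary export vector with probability at least $\frac23$ on every instance satisfying Assumptions A and B needs at least $\varepsilon^{-4}/C$ solves, even for concave revenue.*

*Proof.* (a) Let $m=d-K\ge1$ and $\mathcal X=[-1,1]^m$. Let $H=\xi x_I$, where $I$ is a uniform index and $\xi=\pm1$ has conditional mean $-20\varepsilon\sigma_I$. The vector $\sigma\in\{\pm1\}^m$ is unknown and uniformly distributed. An $\varepsilon$-optimal dispatch gets at most a fraction $\frac1{20}$ of these signs wrong. So the expected fraction of errors is at most $\frac1{20}+\frac13<0.39$.

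The method touches at most $Q$ scenarios. Flipping one sign changes their law by at most $CQ\varepsilon^2/m$ in Kullback–Leibler divergence. By Pinsker's inequality, each sign is wrong with probability at least $\frac12-\sqrt{CQ\varepsilon^2/m}$. The claim follows.

(b) Use (17), in which now $m\ge d/2$. Put

$$a=\lceil\log_2(10m)\rceil,\qquad\gamma=\frac1{4a^{3/2}},\qquad q=\frac{4B_K\varepsilon}\gamma .$$

The upper bound on $d$ gives $q\le C_K\varepsilon^{1/4}$, so $q$ is small and $M\ge10$.

Let $N$ be binomial with parameters $2a$ and $\frac12$. Let $\Pi_0$ and $\Pi_1$ be the laws of $\mu=N/(2a)$ given that $N-a$ is even and odd, respectively. For any function $f$,

$$\mathbb E_{\Pi_0}f(N)-\mathbb E_{\Pi_1}f(N)=2\cdot4^{-a}\sum_{i=0}^{2a}(-1)^{i-a}\binom{2a}if(i).$$

The sum is a finite difference of order $2a$. Hence $\Pi_0$ and $\Pi_1$ have the same moments of order below $2a$. For $f(i)=|i-a|$, the second difference equals 2 at the kink and 0 elsewhere, so the sum is $-2\binom{2a-2}{a-1}$. Since $\min(\mu,1-\mu)=\frac12-|N-a|/(2a)$,

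$$\mathbb E_{\Pi_0}\min(\mu,1-\mu)-\mathbb E_{\Pi_1}\min(\mu,1-\mu)=\frac{4^{1-a}}{2a}\binom{2a-2}{a-1}\ge\gamma.\tag{18}$$

Draw independent parameters $\mu_{\nu i}$ for $\nu\le M$ and $i\le m$. Use $\Pi_1$ for one exceptional index $\nu$ and $\Pi_0$ for the others. Given these parameters, a scenario has one independent *record* for each $\nu$.

- With probability $1-q$ the record is empty, and $\phi_\nu=0$.
- Otherwise it holds a uniform index $I\le m$ and a bit $\xi$ with mean $\mu_{\nu I}$, and $\phi_\nu=|s_I-\xi|$. This function is affine on the cube.

The $\nu$th positive part in (17) is then the least $t\ge0$ with $t\ge|s_i-b|-8\rho(w,w_\nu)-\omega_{\nu ib}$ for all $i\le m$ and $b\in\{0,1\}$. Here $\omega_{\nu ib}$ is 0 if the record is $(i,b)$, and 1 otherwise. So $H$ is the value of a linear program with only its right-hand side random.

We have $U_\nu=\frac qm\sum_i\min(\mu_{\nu i},1-\mu_{\nu i})$. By Hoeffding's inequality, every $U_\nu$ is within $q\gamma/4$ of its mean, except with probability $2Me^{-m\gamma^2/2}$. This is at most $\frac1{10}$, because $m\gamma^2\ge\sqrt m/C$ and $d\ge C_K\log^2(1/\varepsilon)$. On that event, (18) puts the exceptional $U_\nu$ below all the others by at least $q\gamma/2=2B_K\varepsilon$. By Lemma 5.1, an $\varepsilon$-optimal plan for the rescaled instance then identifies the exceptional index. The method thus names it with probability at least $\frac23-\frac1{10}>\frac12$.

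Treat the records for each $\nu$ as a stream. A solve can be answered by reading at most one new entry of one stream. Let $L=\lfloor m/q\rfloor$. Among $L$ records, some index occurs at least $2a$ times with probability at most

$$m\binom L{2a}\Big(\frac qm\Big)^{2a}\le\frac m{(2a)!}\le\frac1{10}.$$

The pattern of empty records and indices has the same law under both priors. If no index occurs $2a$ times, the bits have the same conditional law too, since that law involves only moments of order below $2a$. Lemma 5.2 gives $Q\ge ML/4$, which is of order $d\,q^{-1-K/2}$.

(c) Use (17) again. For ordinary indices, let $\phi_\nu\equiv1$ with probability $q$. For the exceptional index, let $\phi_\nu\equiv0$. Add to $H$ the random affine function $\xi_0+k^{-1}\sum_{i=1}^k\xi_iw^{(i)}$, where $w^{(i)}$ are the coordinates of $w$. The $\xi_i$ are independent normal variables with mean 0 and variance $113k$, conditioned to lie within $\log(1/\varepsilon)$ standard deviations of 0.

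This addition leaves $F$ unchanged. Assumption A now holds after division by $B=C_K\log^{3/2}(1/\varepsilon)$. Take $q=2B\varepsilon$. By Lemma 5.1, an $\varepsilon$-optimal plan identifies the exceptional index.

Every solve uses a new scenario. If its point is at distance at least $\frac18$ from all codewords, its answer does not depend on the exceptional index. Otherwise, for the nearby codeword $w_\nu$, the answer is equivalent to the vector $\xi+\phi_\nu v_\nu$. Here $v_\nu$ lists the constant term and $k$ times the slopes of $1-8\rho(\cdot,w_\nu)$, so $|v_\nu|^2\le49+64k\le113k$. These vectors form stream $\nu$.

Without the conditioning, the $\chi^2$-divergence of an ordinary entry from an exceptional entry is

$$q^2\big(\exp(|v_\nu|^2/(113k))-1\big)\le2q^2 .$$

For $L=\lfloor1/(400q^2)\rfloor$ entries, Pinsker's inequality bounds the total variation distance by $\frac1{20}$. The conditioning adds at most $4L(k+1)\exp(-\frac12\log^2(1/\varepsilon))$, which is below $\frac1{20}$ for small $\varepsilon$. Lemma 5.2 gives $Q\ge ML/4$, which is of order $q^{-2-K/2}$.

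(d) It suffices to take $K=1$ and $d=2$, since further variables may be left out of the cost and revenue. Let $\mathcal X=\mathcal E=[-1,1]$, $r(e)=-e^2/4$ and $\kappa=5\varepsilon$. Let $H=\frac14(|e-\kappa x|+\omega x)$, where $\omega=\pm1$ has mean $\sigma\kappa^2$ for an unknown sign $\sigma$.

For $|e|\le\kappa$ we have $c(e)=\sigma\kappa e/4$. The profit is concave, so it is maximized at $e^*=-\sigma\kappa/2$. The map $P$ is a $\frac12$-contraction with fixed point $e^*$. An $\varepsilon$-stationary point is therefore within $2\varepsilon<\kappa/2$ of $e^*$, and its sign reveals $\sigma$. The two scenario laws have Kullback–Leibler divergence at most $C\varepsilon^4$, and the claim follows from Pinsker's inequality. ∎

Theorems 1 and 3 determine the number of solves needed for global optimization, up to logarithms, for every $d>K$ when $K\le2$, and for $d$ in the range of Theorem 3(b) when $K\ge3$. For $K\ge3$ they leave open whether a smaller exponent is possible when $d$ is held fixed, and they place the exponent for stationarity only between 4 and 5. The constants in Algorithm 1 were chosen for ease of proof, and we have not tested the method numerically.
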